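\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{A More Accurate Model for the Robust t-Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust t-test of M\"uller (2020) rests on a parametric model for the $k$ largest observations and the t-statistic of the remaining ones. For tail index $1/3<\xi<1/2$, the known bound on the error of this model covers a restricted class of tests, and its exponent tends to zero as $\xi\to1/2$. This paper derives a closed-form expansion of the joint density that is valid in total variation. With $k$ fixed, the corrected model approximates the size and local power of every test with error $O(n^{-\delta})$, where $n^{-\delta}$, $\delta<1$, is the error of extreme value theory for the largest observations alone. This rate is optimal. No new parameter is needed down to the order $n^{-1/2}$, and one is needed beyond it. The expansion also shows that the sharp exponent for the original model and tests is $3(1/2-\xi)$, for all $k\geq1$ and all $1/3<\xi<1/2$.
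\end{abstract}

\section{Introduction}

Suppose we want to test a hypothesis about the mean of a population whose right tail is approximately Pareto with index $1/3<\xi<1/2$. The variance then exists, so the t-test is valid in large samples. But the third moment does not, and the normal approximation to the t-statistic is in error by a term of order $n^{-(1/(2\xi)-1)}$. For $\xi=0.45$, this is $n^{-0.11}$.

M\"uller (2020) proposes to set aside the $k$ largest observations and to model them by extreme value theory. The t-statistic of the other observations is treated as normal, with a mean that reflects the truncation. Tests are designed in the resulting parametric model, so their reliability depends on how accurate that model is. His main theorem bounds the error in rejection probability by $n^{-r_k(\xi)+\epsilon}$, with $r_k(\xi)<3(1/2-\xi)$, for tests with sufficiently regular rejection regions. The gain over the t-test is real but modest. For $\xi=0.45$ and the recommended $k=8$, the exponent rises from $0.11$ to $0.14$, however close to Pareto the tail may be.

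This paper shows that the same $k+1$ statistics admit a far more accurate parametric description. To see why, note that the original model accounts for the effect of the truncation on the mean of the remaining observations, and on nothing else. Yet the loss of variance from the truncation is also determined by the tail. So are the leading parts of the third and higher truncated moments, precisely because the untruncated moments are infinite. The main departures from the model, in both the numerator and the denominator of the statistics, are therefore functions of parameters that the model already contains. Collecting them multiplies the original density by an explicit correction factor.

Our main result is that this expansion is valid in total variation. Carried far enough, it has error $O(n^{-\delta})$, where $0<\delta<1$ measures how close the tail is to Pareto. This is the error of the extreme value approximation by itself, so the central limit part of the model and the estimation of the scale no longer cost anything. In the example above, with the value $\delta=2\xi$ of a Student-t tail, the exponent becomes $0.5$ with the original parameters, and $0.9$ if one skewness parameter is added. The bound holds for all tests simultaneously, under the null hypothesis and under local alternatives. Matching lower bounds show that the rate cannot be improved, and that the additional parameter is necessary to go beyond $n^{-1/2}$.

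The expansion also determines the accuracy of the uncorrected model. For a class of tests that contains the one in M\"uller (2020), the error is $O(n^{-3(1/2-\xi)}+n^{-\delta})$, and this is sharp. The result requires neither $k>1$ nor $\xi>(1+k)/(1+3k)$. For two-sided tests that revert to a t-test when the extreme observations are small, the exponent $3(1/2-\xi)$ improves to $4(1/2-\xi)$.

Section 2 reviews related work and sets up the problem. Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

\section{Background}

\subsection{Relationship to Literature}

The closest earlier result is Theorem 2 of M\"uller (2020), which is restated below. The statistics, the baseline model and the device of conditioning on the $k$th largest observation are taken from that paper. Its precursor, M\"uller (2019), approximates the c.d.f.~of the unstudentized sum. It already adjusts the variance for the truncation, and for fixed $k$ it obtains the bound $O(n^{-3(1/2-\xi)}+n^{-\delta})$. The order $n^{-3(1/2-\xi)}$ is also indicated by Gribkova and Helmers (2011), who develop one-term Edgeworth expansions for sums with a diverging number of trimmed terms. Hall (1984) is an early study of how extremes affect the rate in the central limit theorem. These last three papers concern the distribution of a sum, rather than the joint distribution of a sum and the extremes under a common random normalization.

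For the full sample t-statistic, Bentkus and G\"otze (1996) give a Berry-Esseen bound, and Hall and Wang (2004) find the leading error term. Beckedorf and Rohde (2022) expand the law of self-normalized sums in total variation for symmetric populations with at least six moments. Lam, Blanchet, Burch and Bazant (2011) derive corrections to the density of an unstudentized sum under regularly varying tails.

Our proofs combine Lindeberg's replacement method and the operator formulation of Trotter (1959) with a known route to total variation bounds: one splits off an absolutely continuous component of the population and smooths with higher order kernels. See Nourdin and Poly (2015) and Bally, Caramellino and Poly (2018, 2020). Conditioning so as to freeze the denominator of a t-statistic is an idea of Hall (1987). The additional ingredient here is a way to extract a smooth common scale factor from the largest observations.

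\subsection{Extreme Value Theory}

Let $W_1,\ldots,W_n$ be i.i.d.~copies of $W\sim F$, and let $\mathbf{W}^R=(W_1^R,\ldots,W_k^R)'$ hold the $k$ largest in decreasing order. Throughout, $k$ is fixed.

\begin{condition}\label{cnd}
For constants $1/3<\xi<1/2$, $0<\delta<1$ and $\sigma,w_0,K>0$,

(i) on $(w_0,\infty)$, $F$ has density $(\xi\sigma)^{-1}(w/\sigma)^{-1/\xi-1}(1+h(w))$ with $|h(w)|\leq Kw^{-\delta/\xi}$;

(ii) $\int_{-\infty}^0|w|^{2+2\delta}dF(w)\leq K$;

(iii) $\operatorname{Var}[W]=1$ and $\E[W]=n^{-1/2}\mu$ with $|\mu|\leq K$.
\end{condition}

Part (i) is the $\delta$-neighborhood of Falk, H\"usler and Reiss (2004). If it holds for some $\delta$, possibly $\delta\geq1$, then it holds for all smaller ones. The unit variance is a normalization, as all statistics below are scale invariant. The distribution $F$ may change with $n$ as long as the constants do not, and the null hypothesis is $\mu=0$.

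Let $X_j=(E_1+\cdots+E_j)^{-\xi}$ with $E_i$ i.i.d.~standard exponential, and $\bX=(X_1,\ldots,X_k)'$. Under (i), the total variation distance between $n^{-\xi}\mathbf{W}^R$ and $\sigma\bX$ is $O(n^{-\delta})$ (Reiss (1989), Theorem 5.5.5). This is the natural benchmark for a model built on extreme value theory.

\subsection{The Approximate Parametric Model}\label{sec:old}

Write $W_i^s$ for the other $n-k$ observations, and $s_n^2=(n-k)^{-1}\sum_i(W_i^s-\bar W^s)^2$. With $\eta=\sigma n^{-(1/2-\xi)}$ and $Z\sim\mathcal N(0,1)$ independent of $\bX$, M\"uller (2020) approximates
\[
\bY_n=\frac{1}{\sqrt{(n-k)s_n^2}}\begin{pmatrix}\mathbf{W}^R\\ \sum_iW_i^s\end{pmatrix}
\qquad\text{by}\qquad
\bY_n^*=\begin{pmatrix}\eta\bX\\ Z+\mu-\eta X_k^{1-1/\xi}/(1-\xi)\end{pmatrix}.
\]
For $(\by,y_0)\in\R^k\times\R$ with $y_1>\cdots>y_k>0$, define
\[
\gamma=(y_k/\eta)^{-1/\xi},\qquad m=\frac{\gamma y_k}{1-\xi},\qquad z=y_0-\mu+m .
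\]
On this set, $\bY_n^*$ has density
\[
f^*(\by,y_0)=e^{-\gamma}\phi(z)\prod_{i=1}^k(\xi\eta)^{-1}(y_i/\eta)^{-1/\xi-1},
\]
where $\phi$ and $\Phi$ denote the standard normal density and c.d.f. Under $f^*$, the variables $\gamma$, $z$ and $\by/y_1$ are independent, and $\E[\gamma^a]=\Gamma(k+a)/\Gamma(k)$ for $a>-k$.

A \emph{test} is any Borel function $\varphi:\R^{k+1}\to[0,1]$. By convention, tests do not reject when a denominator vanishes, an event of exponentially small probability. Theorem 2 of M\"uller (2020) concerns nonrandomized tests that are affine functions of finitely many indicators
\begin{equation}\label{oldtests}
\one[\by\in\mathcal H_j]\,\one[y_0\leq b_j(\by)] .
\end{equation}
Here $b_j$ is Lipschitz, and almost every ray $\{s\bu:s>0\}$ with $u_1=1$ meets the boundary of $\mathcal H_j$ at most $L$ times, always with $s\geq1/L$.\footnote{We read the assumption as excluding crossings with $s<1/L$, which is how it is used in the proof there.} The theorem assumes $\mu=0$, $k>1$, $(1+k)/(1+3k)<\xi<1/2$, Condition \ref{cnd}(i) with $\delta\geq r_k(\xi)$, and a left tail with moments of all orders. It concludes that for every $\epsilon>0$,
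\begin{equation}\label{old}
|\E[\varphi(\bY_n)]-\E[\varphi(\bY_n^*)]|\leq Cn^{-r_k(\xi)+\epsilon},\qquad r_k(\xi)=3(\tfrac12-\xi)\frac{1+k}{1+k+2\xi}.
\end{equation}

\section{New Theoretical Results}

\subsection{New Asymptotic Approximation}

We first motivate the form of the correction. Divide all observations by $\sqrt n$. An observation $x$ adds $x$ to the sum and $x^2$ to the sum of squares, and Taylor's formula gives
\[
g(s+x,q+x^2)\approx\sum_jx^jD_jg(s,q),\qquad D_j=\sum_{a+2b=j}\frac{\partial_s^a\partial_q^b}{a!\,b!}.
\]
For instance, $D_2=\partial_q+\partial_s^2/2$ and $D_3=\partial_s\partial_q+\partial_s^3/6$. If the observations are truncated at $w$, and $\gamma=(w/\eta)^{-1/\xi}$, then the Pareto tail contributes $\gamma w^j/(j\xi-1)$ to the expected sum of their $j$th powers. The term $j=1$ is the shift $-m$ that is present in $f^*$. The other terms define differential operators $D_{jl}$ through the formal identity
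\[
\exp\Big(\gamma\sum_{j\geq2}\frac{w^jD_j}{j\xi-1}\Big)=\sum_{j,l}w^j\gamma^lD_{jl}.
\]
Thus $D_{00}=1$, $D_{j1}=D_j/(j\xi-1)$ for $j\geq2$, and apart from $(0,0)$ only pairs with $1\leq l\leq j/2$ occur.

The rest of the population enters through what remains of the third moment after its Pareto part is removed. Set $\kappa=0$ if $\delta\leq1/2$, and otherwise
\begin{equation}\label{kappa}
\kappa=\lim_{w\to\infty}\Big(\int_{-\infty}^wt^3dF(t)-\frac{\sigma^{1/\xi}w^{3-1/\xi}}{3\xi-1}\Big).
\end{equation}
For $\delta>1/2$ we have $(1+\delta)/\xi>3$, so the limit exists and is bounded in terms of the constants in Condition \ref{cnd}.

Finally, let $(\Pi_{s,q}g)(\by,y_0)=q^{(k+1)/2}g(\sqrt q\,\by,\sqrt q\,y_0-s)$. This is how a density $g$ changes if $s$ is added to the last coordinate and the whole vector is then divided by $\sqrt q$. The corrected density of order $J$ is
\begin{equation}\label{fJ}
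f_J=\sum_{j<J}\sum_l\,(1+\kappa n^{-1/2}D_3)D_{jl}\,\Pi_{s,q}(y_k^j\gamma^lf^*)\Big|_{s=0,\,q=1}.
\end{equation}
It equals $f^*$ times a polynomial in $(y_k,\gamma,z)$, and it depends on $(F,n)$ only through $(\mu,\eta,\xi)$ and $\kappa n^{-1/2}$. For $\kappa=0$, carrying out the differentiation yields $f_2=f^*$ and
\begin{equation}\label{f3}
f_3=f^*\cdot\Big(1-\frac{\gamma y_k^2}{2\xi(1-2\xi)}\big[\gamma-(k+1-2\xi)+z(m-\xi\mu)\big]\Big).
\end{equation}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose Condition \ref{cnd} holds, and let $k\geq1$.

(a) For every integer $J\geq2$ with $J\xi<k+1$,
\[
\sup_\varphi\Big|\E[\varphi(\bY_n)]-\int\varphi f_J\Big|\leq C\big(n^{-J(1/2-\xi)}+n^{-\delta}\big).
\]

(b) Let $k'\geq k$ satisfy $(k'+1)(1-2\xi)\geq\delta$, let $\bar f$ be the density (\ref{fJ}) for $k'$ extremes and $J=2k'+2$, and define $A:\R^{k'+1}\to\R^{k+1}$ by
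\[
A(\by,y_0)=\Big(y_1,\ldots,y_k,\;y_0+\sum_{i=k+1}^{k'}y_i\Big)\Big/\Big(1+\sum_{i=k+1}^{k'}y_i^2\Big)^{1/2}.
\]
Then
\[
\sup_\varphi\Big|\E[\varphi(\bY_n)]-\int(\varphi\circ A)\bar f\,\Big|\leq Cn^{-\delta}.
\]
The suprema are over all tests, and $C$ depends only on $k$, $k'$, $J$ and the constants in Condition \ref{cnd}.
\end{theorem}

Part (a) always permits $J=2k+2$. With $k=8$, it thus delivers the rate $n^{-\delta}$ for every $\delta<1$ if $\xi\leq4/9$, and for every $\delta\leq1/2$ if $\xi\leq17/36$. The restriction on $J$ is needed for the terms of the expansion to be integrable. Part (b) removes the resulting limitation by treating a fixed number of further order statistics as latent variables. The test still uses only $\bY_n$, and the model has no additional parameters. In contrast to (\ref{old}), the exponent does not deteriorate as $\xi$ approaches $1/2$.

Like an Edgeworth expansion, $f_J$ integrates to one but may take negative values. The choice $\varphi=\one[f_J<0]$ shows that its negative mass obeys the bound of the theorem, so the theorem remains true for the renormalized positive part of $f_J$. This is a proper likelihood, as required by the algorithm of Elliott, M\"uller and Watson (2015). A test that controls size in the model of part (b) overrejects by at most $Cn^{-\delta}$, and its local power is reproduced with the same accuracy. Nothing about the shape of its rejection region has to be verified, which is useful when the test is the output of a numerical search.

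The main obstacle in the proof is the denominator. It fluctuates on the scale $\eta^2$, and a general test can be arbitrarily sensitive to it. We show that rejection probabilities nevertheless respond smoothly to changes of order one in the denominator, because these can be absorbed by rescaling the largest observations. Rescaling exactly $k$ of them does not work, as the $k$th may be close to the next one. Instead, we rescale all observations above a randomly selected gap in the order statistics.

\subsection{Lower Bounds}

The next result shows that no model with the same parameters can do better.

\begin{theorem}\label{thm:lower}
Fix $1/3<\xi<1/2$ and $\sigma>0$. In each of the following cases there are two mean zero distributions $F_0,F_1$ that satisfy Condition \ref{cnd} for suitable $w_0,K$, a test $\varphi$ and $c>0$ with the stated properties for all large $n$.

(a) For $k\geq2$ and any $0<\delta<1$: both have $\kappa=0$, and $|\E_{F_1}[\varphi(\bY_n)]-\E_{F_0}[\varphi(\bY_n)]|\geq cn^{-\delta}$.

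(b) For $k\geq1$: both have $h=0$ and support bounded below, and $|\E_{F_1}[\varphi(\bY_n)]-\E_{F_0}[\varphi(\bY_n)]|\geq cn^{-1/2}$.
\end{theorem}

An approximation that does not distinguish $F_0$ from $F_1$ misses one of the two rejection probabilities by at least half their difference. So for $k\geq2$, the best worst-case rate is $n^{-\delta}$ among models that depend on $F$ through $(\mu,\sigma,\xi,\kappa)$, and $n^{-\min(\delta,1/2)}$ among those that depend on $(\mu,\sigma,\xi)$. Theorem \ref{thm:main} attains both, the second when it is applied with $\min(\delta,1/2)$ in place of $\delta$.

\subsection{Properties of the Uncorrected Model}

The first terms of the expansion reveal how accurate $\bY_n^*$ itself is.

\begin{theorem}\label{thm:old}
Suppose Condition \ref{cnd} holds with $\mu=0$, let $k\geq1$, and write $e_n(\varphi)=\E[\varphi(\bY_n)]-\E[\varphi(\bY_n^*)]$.

(a) If for some bounded Borel function $a$, some $L$ and almost all $y_1>\cdots>y_k>0$,
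\begin{equation}\label{regular}
|\E[\varphi(\by,Z)]-a(\by/y_1)|\leq Ly_1,
\end{equation}
then $|e_n(\varphi)|\leq C(n^{-3(1/2-\xi)}+n^{-\delta})$.

(b) If $\varphi=\one[y_0\leq t]$ and $\delta>3(1/2-\xi)$, then
\[
\eta^{-3}e_n(\varphi)\to\frac{\phi(t)}{\Gamma(k)}\Big(\frac{\Gamma(k+2-3\xi)}{2(1-\xi)(1-2\xi)}+\frac{(2t^2+1)\Gamma(k+1-3\xi)}{6(3\xi-1)}\Big)>0.
\]

(c) If for $y_1\leq1/L$, $\varphi=\one[|y_0+\sum_{i=1}^ky_i|>b(\by)]$ with $b\geq0$ and $|b(\by)-b_0|\leq Ly_1^2$ for a constant $b_0$, then $|e_n(\varphi)|\leq C(n^{-4(1/2-\xi)}+n^{-\delta})$.

(d) $\displaystyle\sup_\varphi|e_n(\varphi)|=\eta^2\,\frac{\E[\gamma^{1-2\xi}|\gamma-k-1+2\xi|]}{4\xi(1-2\xi)}+O(\eta^3+n^{-\delta})$.
\end{theorem}

Each indicator (\ref{oldtests}) satisfies (\ref{regular}) for some constant, with $a(\bu)=\one[\bu/(2L)\in\mathcal H_j]\Phi(b_j(0))$, since membership of $s\bu$ in $\mathcal H_j$ does not change over $0<s<1/L$. Part (a) therefore contains (\ref{old}). It replaces $r_k(\xi)-\epsilon$ by $\min(3(1/2-\xi),\delta)$, and by part (b) the exponent $3(1/2-\xi)$ is exact for tests of the form (\ref{oldtests}). As $3(1/2-\xi)>1/(2\xi)-1$ on all of $(1/3,1/2)$, a single extreme observation suffices for a refinement over the t-test whenever $\delta>1/(2\xi)-1$.

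Part (c) applies to any test that, for small $y_1$, compares $|y_0+\sum_iy_i|/(1+\sum_iy_i^2)^{1/2}$ with a fixed critical value. The test is unrestricted elsewhere. Part (d) shows that the correction is indispensable for a statement about all tests. If $\delta>1-2\xi$, the worst-case error of the uncorrected model is of order $n^{-(1-2\xi)}$, which is larger than the error of the usual t-test.

\section{Conclusion}

With between two and three moments, the tail of the population governs more than the largest observations. Up to an error of order $n^{-1/2}+n^{-\delta}$, it determines their entire joint distribution with the t-statistic of the remaining sample. The slow rate of the original model is thus not a price of keeping $k$ fixed. It is removed by a correction of the likelihood that involves the same parameters.

The analysis covers one heavy tail, and the constants are not claimed to be uniform as $\xi$ approaches $1/3$ or $1/2$. We have not computed tests for the corrected model, so the size of the gains in small samples remains to be studied.

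\appendix

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

Positive constants $C$ and $c$ may change from line to line. They depend only on the quantities listed in the theorem and on an order of differentiation $M$, and never on $\varphi$. Since $\int|f_J|\leq C$ by Lemma \ref{lm:terms} below, we may take $n$ to be large. Put $\alpha=1/\xi\in(2,3)$, $x_i=W_i/\sqrt n$ and $\bw=\mathbf{W}^R/\sqrt n$. Let $S$ and $Q$ be the sum and the sum of squares of the other $x_i$, and $\bY_n^\circ=(\bw,S)/\sqrt Q$. For a test $\varphi$, set $\psi(\bw,s,q)=\varphi((\bw,s)/\sqrt q)$ if $q>0$, and $\psi=0$ otherwise. Then
\[
\varphi(\bY_n^\circ)=\psi(\bw,S,Q),\qquad\varphi(\bY_n)=\psi(\bw,S,Q-S^2/(n-k)).
\]

Choose $\bar w\geq w_0$ with $K\bar w^{-\alpha\delta}\leq1/2$. Beyond $\bar w$, the density of $F$ is at least $p(w)=\alpha\sigma^\alpha w^{-\alpha-1}(1-Kw^{-\alpha\delta})$. Hence $F=P_1+P_2+R_F$, where $P_1$ and $P_2$ have density $p$ on $(\bar w,2\bar w]$ and $(2\bar w,\infty)$, respectively, and $R_F$ is a nonnegative measure. Only $R_F$ depends on $F$. Since $\alpha(1+\delta)>2+2\delta$,
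\begin{equation}\label{RF}
R_F((w,\infty))\leq Cw^{-\alpha(1+\delta)}\text{ for }w\geq\bar w,\qquad\int|w|^{2+2\delta}dR_F\leq C.
\end{equation}
Give each observation a type 1, 2 or 3 according to the component it is drawn from. Let $\tilde\bw$ hold the $k$ largest $x_i$ of type 2, let $\tilde S$ and $\tilde Q$ be the sum and the sum of squares of all other $x_i$, and define
\[
\tilde H(s,q)=\E[\psi(\tilde\bw,\tilde S+s,\tilde Q+q)].
\]
The integrand is zero if there are fewer than $k$ observations of type 2.

\begin{lemma}\label{lm:smooth}
Consider $n$ or $n-1$ independent observations whose distributions, not necessarily identical, satisfy Condition \ref{cnd} with the same constants.

(a) $\PP(\tilde\bw\neq\bw)\leq Cn^{-\delta}$.

(b) For every $M$, there is a function $H:\R\times[0,\infty)\to[0,1]$ with $|H-\tilde H|\leq Ce^{-cn}$ whose partial derivatives of order at most $M$ are bounded by $C$ on $[-1,1]\times[0,1]$.
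\end{lemma}

\begin{proof}
(a) Except with probability $Ce^{-cn}$, there are at least $cn$ observations of type 2. Let $a_i$ be the $k$th largest type 2 observation other than $W_i$, with $a_i=2\bar w$ if there is none. Given that there are $\nu\geq k$ such observations, $P_2((a_i,\infty))/P_2(\R)$ is Beta$(k,\nu+1-k)$, and it is at least $ca_i^{-\alpha}$. Thus $\E[a_i^{-\alpha(1+\delta)}]\leq Cn^{-1-\delta}$. If $\tilde\bw$ is defined and differs from $\bw$, then some $W_i$ of type 3 exceeds $a_i$. The claim follows from (\ref{RF}) and a union bound.

(b) \emph{Step 1: A smooth shift.} Pair the type 1 observations in the order of their indices. Let $\Sigma$ and $\Theta$ be the sum and the sum of squares of the two $W_i$ in a pair. The map $(w,w')\mapsto(w+w',w^2+w'^2)$ is a local diffeomorphism off the diagonal, so $(\Sigma,\Theta)$ has a density that is bounded below on some rectangle. We can therefore mark the pairs independently, with a fixed positive probability, such that for a marked pair, $\Sigma$ and $\Theta$ are independent and uniform on fixed intervals. Let $\nu_1$ be the number of marked pairs, and let $U$ be $n^{-1/2}$ times the sum of their centered $\Sigma$'s.

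Condition on $\nu_1$, with $\nu_1\geq cn$. From $|t^{-1}\sin t|\leq(1+t^2/3)^{-1/2}$, the characteristic function of $U$ is bounded in modulus by $(1+ct^2/n)^{-cn}$. By Fourier inversion, the density $p_U$ of $U$ and its first $2M+1$ derivatives are bounded by $C$. Hoeffding's inequality gives $\PP(U>u)\leq e^{-cu^2}$ for $u\geq0$. Apply the Landau-Kolmogorov inequality $\|g^{(j)}\|_\infty^2\leq C\|g\|_\infty\|g^{(2j)}\|_\infty$ on the half-line $[u,\infty)$ to $g(t)=\PP(U>t)$. Since $U$ is symmetric, this yields
\begin{equation}\label{pU}
|p_U^{(i)}(u)|\leq Ce^{-cu^2}\qquad\text{for }u\in\R,\ i\leq M.
\end{equation}

\emph{Step 2: A smooth scale.} Condition on the number $\nu_2$ of type 2 observations. Let $\lambda_1>\cdots>\lambda_{\nu_2}$ be their logarithms, and $\Delta_j=\lambda_j-\lambda_{j+1}$. The logarithm of a type 2 observation has density $\ell(v)\propto e^{-\alpha v}(1-Ke^{-\alpha\delta v})$ on $v>\log(2\bar w)$, and there $|\ell^{(i)}|\leq C\ell$ for $i\leq M$. Given $\lambda_{\nu_2}$ and the other spacings, the density of $\Delta_j$ on $(0,\infty)$ is proportional to $\Lambda(t)=\prod_{i\leq j}\ell(b_i+t)$, where the $b_i=\lambda_i-\Delta_j$ are fixed by the conditioning. Thus $|\Lambda^{(i)}|\leq Cj^i\Lambda$. In particular $\Lambda(t+1/j)\geq c\Lambda(t)$, so that
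\begin{equation}\label{Lambda}
\int_{1/j}^\infty\Lambda\geq c\int_0^\infty\Lambda .
\end{equation}

Let $\chi:\R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Given the data, mark the indices $j<\nu_2$ independently with probabilities $\chi(j\Delta_j)$. Let $\tau$ be the first marked index that is at least $k$, with $\tau=\infty$ if there is none. By (\ref{Lambda}), each index is marked with probability at least $c$ conditional on all other marks. So $\PP(\tau>j\,|\,\nu_2)\leq Ce^{-cj}$ for $j<\nu_2$. Given $\tau=j$, $\lambda_{\nu_2}$ and the other spacings, $\Delta=\Delta_\tau$ has density $p_\Delta(t)\propto\chi(jt)\Lambda(t)$. This density is smooth on all of $\R$, and by (\ref{Lambda}) and the Leibniz rule,
\begin{equation}\label{pD}
\int|p_\Delta^{(i)}|\leq C\tau^i\qquad\text{for }i\leq M.
\end{equation}

\emph{Step 3: Differentiation.} For small $c$, the event $\mathcal E=\{\nu_1\geq cn,\nu_2\geq cn,\tau<\infty\}$ fails with exponentially small probability. Define $H(s,q)=\E[\one_{\mathcal E}\psi(\tilde\bw,\tilde S+s,\tilde Q+q)]$. Let $\mathcal G$ be generated by the types, the type 3 and unpaired type 1 observations, the marks of the pairs, all $\Theta$'s, the unmarked $\Sigma$'s, $\tau$, $\lambda_{\nu_2}$ and the spacings other than $\Delta_\tau$. On $\mathcal E\in\mathcal G$, the variables $\Delta$ and $U$ are conditionally independent with densities $p_\Delta$ and $p_U$. The $\tau$ largest type 2 observations are $\mathcal G$-measurable multiples of $e^\Delta$. Hence
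\[
\tilde\bw=e^\Delta\bu,\qquad\tilde S=e^\Delta S_1+S_0+U,\qquad\tilde Q=e^{2\Delta}Q_1+Q_0
\]
with $\mathcal G$-measurable $\bu,S_0,S_1,Q_0,Q_1$. Here $S_0+U$ and $Q_0$ are the sum and the sum of squares of the $x_i$ outside this group of $\tau$, and $Q_0\geq c$ because of the marked pairs.

With $r=\sqrt{Q_0+q}$, $v_1=\Delta-\log r$ and $v_2=(S_0+U+s)/r$,
\[
\frac{(\tilde\bw,\tilde S+s)}{(\tilde Q+q)^{1/2}}=\frac{(e^{v_1}\bu,\;e^{v_1}S_1+v_2)}{(1+e^{2v_1}Q_1)^{1/2}}.
\]
So $(s,q)$ affects the conditional expectation of $\psi$ only through the conditional density of $(v_1,v_2)$. That density is $r\,p_\Delta(v_1+\log r)p_U(u)$, where $u=rv_2-S_0-s$. Since $\partial_q\log r=1/(2r^2)$ and $\partial_qu=v_2/(2r)$, each of its derivatives in $(s,q)$ of order at most $M$ is a fixed linear combination of terms
\[
r^{1-2i_1}(v_2/r)^{i_2}\,p_\Delta^{(i_3)}(v_1+\log r)\,p_U^{(i_4)}(u),\qquad0\leq i_1,\ldots,i_4\leq M.
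\]
For $|s|\leq1$ and $q\geq0$, we have $|v_2/r|=|u+S_0+s|/r^2\leq C(1+|u|)+|S_0|/Q_0$. By (\ref{pU}) and (\ref{pD}), each term thus has $L^1(dv_1dv_2)$ norm at most $C\tau^M(1+|S_0|/Q_0)^M$.

It remains to bound the expectation of this quantity on $\mathcal E$. The sum $V=\sum_ix_i\one[|x_i|\leq1]$ over all observations has bounded mean, variance and summands, so all its moments are bounded by Bernstein's inequality. As $|x_i|\leq x_i^2$ for $|x_i|>1$, we have $|S_0+U|\leq|V|+\tau+Q_0$, and so $|S_0|/Q_0\leq C(|V|+|U|+\tau)$. All moments of $U$ and $\tau$ on $\mathcal E$ are bounded as well. This justifies differentiation under the expectation and proves the claim.
\end{proof}

\begin{lemma}\label{lm:inv}
Let $F$ and $G$ satisfy Condition \ref{cnd} with the same constants, the same $\mu$ and the same $\kappa$. Then $|\E_F[\varphi(\bY_n^\circ)]-\E_G[\varphi(\bY_n^\circ)]|\leq Cn^{-\delta}$.
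\end{lemma}

\begin{proof}
By Lemma \ref{lm:smooth}(a), it suffices to compare the two values of $\tilde H(0,0)$. Change the distribution of the observations from $F$ to $G$ one at a time. Types 1 and 2 contribute equally under both, so one such step changes the expectation by
\[
\int\tilde H(w/\sqrt n,w^2/n)\,d(R_G-R_F)(w),
\]
where $\tilde H$ now refers to the other $n-1$ observations. By Lemma \ref{lm:smooth}(b) with $M=4$, we may replace $\tilde H$ by $H$ at cost $Ce^{-cn}$.

Let $j=2$ if $\delta\leq1/2$, and $j=3$ otherwise. The function $x\mapsto H(x,x^2)$ is bounded on $\R$ and has four bounded derivatives on $[-1,1]$. It therefore differs from its Taylor polynomial of degree $j$ at zero by at most $C\min(|x|^j,|x|^{j+1})\leq C|x|^{2+2\delta}$ on all of $\R$. The polynomial integrates to zero against $R_G-R_F=G-F$, where for $j=3$ we use the equality of the limits (\ref{kappa}). By (\ref{RF}), each of the $n$ steps contributes at most $Cn^{-1-\delta}$.
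\end{proof}

Fix a smooth function $\rho$ supported in $[0,1]^2$ that integrates to one and has vanishing moments of orders $1,\ldots,M-1$. For $0<\varepsilon\leq1$, let $\rho_\varepsilon=\varepsilon^{-2}\rho(\cdot/\varepsilon)$ and
\[
\psi_\varepsilon(\bw,s,q)=\int\psi(\bw,s+s',q+q')\rho_\varepsilon(s',q')\,ds'dq'.
\]
Write $\|g\|_i$ for the largest supremum norm of the derivatives of $g$ of orders $0,\ldots,i$. Then $\|\psi_\varepsilon(\bw,\cdot,\cdot)\|_i\leq C\varepsilon^{-i}$. By Taylor's formula, any $g$ whose derivatives of order $M$ are bounded by $C$ on $[0,1]^2$ satisfies
\begin{equation}\label{kernel}
\Big|\int g\rho_\varepsilon-g(0,0)\Big|\leq C\varepsilon^M.
\end{equation}

\begin{lemma}\label{lm:moll}
(a) $|\E[\varphi(\bY_n^\circ)]-\E[\psi_\varepsilon(\bw,S,Q)]|\leq C(n^{-\delta}+\varepsilon^M)$.

(b) $|\E[\varphi(\bY_n)]-\E[\varphi(\bY_n^\circ)]|\leq Cn^{-\delta}$.
\end{lemma}

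\begin{proof}
(a) By Lemma \ref{lm:smooth}, $\E[\psi(\bw,S+s,Q+q)]$ is within $Cn^{-\delta}$ of $H(s,q)$ on $[0,1]^2$. Apply (\ref{kernel}) to $H$, and use $\int|\rho_\varepsilon|\leq C$.

(b) We have $\varphi(\bY_n)=\hat\varphi(\bY_n^\circ)$ for the test $\hat\varphi(\by,y_0)=\psi(\by,y_0,1-y_0^2/(n-k))$. Its associated function is $\hat\psi(\bw,s,q)=\psi(\bw,s,q-s^2/(n-k))$. By a change of variables,
\[
\hat\psi_\varepsilon(\bw,S,Q)=\int\psi(\bw,S+s,Q+q)\,\rho_\varepsilon\Big(s,\,q+\frac{(S+s)^2}{n-k}\Big)ds\,dq .
\]
As $\int|\partial_q\rho_\varepsilon|\leq C/\varepsilon$, this differs from $\psi_\varepsilon(\bw,S,Q)$ by at most $C(1+S^2)/(n\varepsilon)$. Moreover, $S^2\leq2(\sum_{i=1}^nx_i)^2+2k\sum_{i=1}^nx_i^2$ has bounded expectation. Now apply (a) to $\varphi$ and $\hat\varphi$, with $\varepsilon=n^{\delta-1}$ and $M\geq\delta/(1-\delta)$.
\end{proof}

Lemma \ref{lm:inv} allows us to replace $F$ by a convenient \emph{reference population} $G$. Give $G$ the density $\alpha\sigma^\alpha w^{-\alpha-1}$ beyond a point so large that this tail has mass, first moment and second moment below $1/10$. Put the remaining mass on two atoms, such that $G$ has mean $n^{-1/2}\mu$ and variance one, and such that its limit (\ref{kappa}) equals the $\kappa$ of $F$ (so zero if $\delta\leq1/2$). This is possible once $n^{-1/2}|\mu|\leq1/10$: the required two-point law then has variance above $0.8$ and bounded first three moments, and two-point laws exist with any mean, positive variance and skewness. The atoms are bounded by $C$. After enlarging $w_0$ and $K$, both $F$ and $G$ satisfy Condition \ref{cnd} with the same constants, and $G$ has $h=0$ and no mass below $-w_0$.

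\begin{lemma}\label{lm:cond}
Let $J\geq3$. There is a $d$, depending only on $J$, such that the following holds under $G$. For all $w>w_0/\sqrt n$ with $\gamma=(w/\eta)^{-\alpha}\leq n/2$, $m=\gamma w/(1-\xi)$, and all $g:\R^2\to\R$ with $\|g\|_i<\infty$ for every $i$,
\begin{multline*}
\Big|\E[g(S,Q)\,|\,W_k^R=\sqrt n\,w]-\sum_{j\leq J}\sum_lw^j\gamma^l\,\E[(1+\kappa n^{-1/2}D_3)D_{jl}g(Z+\mu-m,1)]\Big|\\
\leq C\|g\|_d(1+\gamma)^d\big(\gamma\min(w^J,w^{J+1})+n^{-1}\big).
\end{multline*}
\end{lemma}

\begin{proof}
Let $x=W/\sqrt n$ with $W\sim G$, so that $\PP(x>w)=\gamma/n$. Direct integration gives
\begin{equation}\label{moments}
n\E[x^j\one[x\leq w]]=\frac{\gamma w^j}{j\xi-1}+\begin{cases}\mu&j=1\\1+\mu^2/n&j=2\\\kappa n^{-1/2}&j=3\\O(n^{-1})&j\geq4\end{cases}
\end{equation}
and $n\E[|x|^j\one[x\leq w]]\leq C(\gamma w^j+n^{1-j/2})$ for $j\geq3$. Treating $|x|\leq1$ and $|x|>1$ separately, we also have for all real $x$ and $i\leq J$
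\begin{equation}\label{taylor}
\Big|g(s+x,q+x^2)-\sum_{j=0}^ix^jD_jg(s,q)\Big|\leq C|x|^{i+1}\|g\|_{i+1}.
\end{equation}
Define
\[
\mathcal Ag(s,q)=n\E[(g(s+x,q+x^2)-g(s,q))\one[x\leq w]],\qquad\mathcal A_0=(\mu-m)D_1+D_2,
\]
and $\mathcal T=1+\mathcal A/(n-\gamma)$. Given the $k$ largest observations, the others are distributed as an i.i.d.~sample from the truncated population. The conditional expectation in the lemma is therefore $\mathcal T^{n-k}g(0,0)$. The operators $\mathcal T$, $e^{t\mathcal A}$ and
\[
e^{t\mathcal A_0}g(s,q)=\E[g(s+\sqrt tZ+t(\mu-m),q+t)]
\]
are convolutions with probability measures for $t\geq0$. They are thus contractions, and they commute with each other and with derivatives.

Write $O_*(b)$ for an operator $\mathcal R$ that commutes with derivatives and satisfies $\|\mathcal Rg\|_0\leq Cb(1+\gamma)^d\|g\|_d$ for some $d$ depending only on $J$. The product of an $O_*(b)$ and an $O_*(b')$ is $O_*(bb')$. From (\ref{moments}), (\ref{taylor}) with $i=1$ and $\gamma w=\eta\gamma^{1-\xi}\leq C(1+\gamma)$, we get $\mathcal A=O_*(1)$. Hence $\mathcal T-e^{\mathcal A/(n-k)}=O_*(n^{-2})$, and by telescoping, $\mathcal T^{n-k}-e^{\mathcal A}=O_*(n^{-1})$.

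Let $\mathcal B=\mathcal A-\mathcal A_0$. The $l$th derivative of $t\mapsto e^{t\mathcal A}e^{(1-t)\mathcal A_0}g$ is $e^{t\mathcal A}e^{(1-t)\mathcal A_0}\mathcal B^lg$. So for any $N\geq1$, Taylor's formula on $[0,1]$ yields
\begin{equation}\label{duhamel}
\Big\|e^{\mathcal A}g-e^{\mathcal A_0}\sum_{l<N}\mathcal B^lg/l!\Big\|_0\leq\|\mathcal B^Ng\|_0 .
\end{equation}

Suppose first that $w\leq1$, and put $b=\gamma w^{J+1}+n^{-1}$. By (\ref{moments}) and (\ref{taylor}) with $i=J$,
\[
\mathcal B=\gamma\sum_{j=2}^J\frac{w^jD_j}{j\xi-1}+\kappa n^{-1/2}D_3+O_*(b).
\]
In particular $\mathcal B=O_*(\gamma w^2+n^{-1/2})$, so $\mathcal B^J=O_*(b)$. Take $N=J$ in (\ref{duhamel}) and multiply out the powers of $\mathcal B$. A product is $O_*(b)$ if it contains the remainder, or two factors $\kappa n^{-1/2}$, or a power of $w$ above $J$. The other products in the exponential series have at most $J/2+1<J$ factors, so all of them are present. They sum to $(1+\kappa n^{-1/2}D_3)\sum_{j\leq J}\sum_lw^j\gamma^lD_{jl}$, as required.

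If $w>1$, then $\gamma w^3\geq\gamma w^\alpha=\eta^\alpha\geq cn^{-1/2}$, and (\ref{taylor}) with $i=2$ gives $\mathcal B=O_*(\gamma w^3)$. By (\ref{duhamel}) with $N=1$, $e^{\mathcal A}-e^{\mathcal A_0}=O_*(\gamma w^J)$. Every term of the expansion other than $e^{\mathcal A_0}$ is $O_*(\gamma w^J)$ as well, so the bound holds again.
\end{proof}

\begin{lemma}\label{lm:terms}
Let $(j,l)=(0,0)$, or $l\geq1$ and $j\xi<k+1$. For any fixed $a,b\geq0$, uniformly in $|s|\leq1$ and $1\leq q\leq2$,
\[
\int|\partial_s^a\partial_q^b\,\Pi_{s,q}(y_k^j\gamma^lf^*)|\leq C\eta^j .
\]
\end{lemma}

\begin{proof}
The support of $f^*$ is unchanged by $\Pi_{s,q}$, and on it
\begin{equation}\label{generators}
\partial_s\Pi_{s,q}g=-\Pi_{s,q}\partial_{y_0}g,\qquad\partial_q\Pi_{s,q}g=\frac1{2q}\Pi_{s,q}\big[(k+1)g+\by'\nabla_{\by}g+(y_0+s)\partial_{y_0}g\big].
\end{equation}
We have $\by'\nabla_{\by}\gamma=-\alpha\gamma$, $\by'\nabla_{\by}m=\by'\nabla_{\by}z=(1-\alpha)m$ and $y_0=z+\mu-m$. By induction, each derivative equals $\Pi_{s,q}(y_k^j\gamma^lf^*P)$ for a polynomial $P$ in $(\gamma,m,z)$ with bounded coefficients. Now $\Pi_{s,q}$ preserves the $L^1$ norm, $m\leq C(1+\gamma)$, and $y_k^j\gamma^l=\eta^j\gamma^{l-j\xi}$ with $l-j\xi>-k$. The result follows.
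\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}:}

(a) The value $J=3$ is always admissible, and by Lemma \ref{lm:terms} it implies the case $J=2$. So let $J\geq3$. By Lemmas \ref{lm:inv} and \ref{lm:moll},
\[
\E_F[\varphi(\bY_n)]=\E_G[\beta(\bw)]+O(n^{-\delta}+\varepsilon^M),\qquad\beta(\bw)=\E_G[\psi_\varepsilon(\bw,S,Q)\,|\,\bw],
\]
and $|\beta|\leq C$. Let $\Omega=\{\gamma\leq cn\}$, with $\gamma$ computed from the last element of $\bw$ and $c$ so small that Lemma \ref{lm:cond} applies on $\Omega$. On $\Omega$, the ratio of the density of $\bw$ under $G$ to that of $\eta\bX$ is
\[
\frac{n!}{(n-k)!\,n^k}(1-\gamma/n)^{n-k}e^\gamma\geq1-C(1+\gamma^2)/n,
\]
and $\PP(\eta\bX\notin\Omega)\leq Ce^{-cn}$. The total variation distance between the two laws is thus $O(n^{-1})$, and $\E_G[\beta(\bw)]=\E[(\one_\Omega\beta)(\eta\bX)]+O(n^{-1})$.

Now apply Lemma \ref{lm:cond} with $g=\psi_\varepsilon(\bw,\cdot,\cdot)$ for each $\bw$, taking $d\geq J+3$. Fix $0<\theta\leq1$ with $(J+\theta)\xi<k+1$. Since $\gamma\min(w^J,w^{J+1})\leq\eta^{J+\theta}\gamma^{1-(J+\theta)\xi}$, the expected remainder is at most $C\varepsilon^{-d}(\eta^{J+\theta}+n^{-1})$. Dropping $\one_\Omega$ from the main terms costs at most $C\varepsilon^{-d}e^{-cn}$. To evaluate these terms, let $\by=\eta\bX$ and
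\begin{equation}\label{Hjl}
H_{jl}(s,q)=\E[y_k^j\gamma^l\psi(\by,Z+\mu-m+s,q)]=\int\varphi\,\Pi_{s,q}(y_k^j\gamma^lf^*).
\end{equation}
Convolution commutes with differentiation, so the expectation of the $(j,l)$ term is
\[
\int\big[(1+\kappa n^{-1/2}D_3)D_{jl}H_{jl}\big](s,1+q)\,\rho_\varepsilon(s,q)\,ds\,dq .
\]
By Lemma \ref{lm:terms} and (\ref{kernel}), this equals $(1+\kappa n^{-1/2}D_3)D_{jl}H_{jl}(0,1)+O(\varepsilon^M)$. The terms with $j<J$ add up to $\int\varphi f_J$, and those with $j=J$ are $O(\eta^J)$ by Lemma \ref{lm:terms}. Altogether,
\[
\Big|\E_F[\varphi(\bY_n)]-\int\varphi f_J\Big|\leq C\big(n^{-\delta}+\eta^J+\varepsilon^M+\varepsilon^{-d}(\eta^{J+\theta}+n^{-1})\big).
\]
Recall that $d$ does not depend on $M$. Take $\varepsilon=n^{-\omega}$ with $\omega=\min(\theta(1/2-\xi),1-\delta)/d$, and then $M\geq1/\omega$. This proves (a).

(b) Let $\bar\bY_n$ and $\bar\bY_n^\circ$ be the statistics based on $k'$ extremes. Unless a denominator vanishes, $\bY_n^\circ=A(\bar\bY_n^\circ)$. Two applications of Lemma \ref{lm:moll}(b) thus give $\E[\varphi(\bY_n)]=\E[(\varphi\circ A)(\bar\bY_n)]+O(n^{-\delta})$. Now use (a) for $k'$, noting that $J\xi<k'+1$ and $J(1/2-\xi)=(k'+1)(1-2\xi)\geq\delta$.\ \rule{0.5em}{0.5em}

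\subsection{Proof of Theorem \ref{thm:lower}}

(a) For $i\in\{0,1\}$ and large $w$, let $1-F_i(w)=\sigma^\alpha w^{-\alpha}(1+iw^{-\alpha\delta})$. Complete both distributions by two atoms, as for the reference population, so that they have mean zero, unit variance and $\kappa=0$. The test $\varphi=\one[y_1>2y_2]$ rejects when $W_1^R>2W_2^R$. Conditional on $W_2^R=w>w_0$, this has probability
\[
\frac{1-F_i(2w)}{1-F_i(w)}=2^{-\alpha}\Big(1-i\,\frac{(1-2^{-\alpha\delta})w^{-\alpha\delta}}{1+w^{-\alpha\delta}}\Big).
\]
The event $W_2^R\leq w_0$ has exponentially small probability, while $\PP(W_2^R\leq n^\xi)$ has a positive limit. The two rejection probabilities therefore differ by at least $cn^{-\delta}$.

(b) Let $F_0$ and $F_1$ be mean zero reference populations with limits (\ref{kappa}) equal to $0$ and $1$. Apply Theorem \ref{thm:main}(b) with $\delta=3/4$ to $\varphi=\one[y_0\leq0]$. By Lemma \ref{lm:terms}, the rejection probabilities differ by $n^{-1/2}(D_3H_{00}(0,1)+O(\eta^2))+O(n^{-3/4})$, where $H_{00}$ is (\ref{Hjl}) for $k'$ extremes and the test $\varphi\circ A$. That is, $H_{00}(s,q)=\E[\Phi(m-s-\eta\sum_{i=k+1}^{k'}X_i)]$. By dominated convergence, $D_3H_{00}(0,1)\to-\Phi'''(0)/6=\phi(0)/6>0$.\ \rule{0.5em}{0.5em}

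\subsection{Proof of Theorem \ref{thm:old}}

Let $\by=\eta\bX$, $\bu=\by/y_1$ and $g(\gamma)=\gamma^{1-2\xi}(\gamma-k-1+2\xi)$. Since $\E[\gamma^{a+1}]=(k+a)\E[\gamma^a]$, we have $\E[g(\gamma)]=0$. Apply Theorem \ref{thm:main}(a) with $J=4$, which is admissible for all $k\geq1$. By (\ref{f3}), Lemma \ref{lm:terms} and $n^{-1/2}=o(\eta^3)$,
\[
e_n(\varphi)=I_2+I_3+I_\kappa+O(\eta^4+n^{-\delta})
\]
uniformly in $\varphi$, where
\begin{align*}
I_2&=-\frac{\eta^2}{2\xi(1-2\xi)}\E\big[\varphi(\by,Z-m)\big(g(\gamma)+\gamma^{1-2\xi}mZ\big)\big],\\
I_3&=D_3H_{31}(0,1)/(3\xi-1)=O(\eta^3),\qquad I_\kappa=\kappa n^{-1/2}D_3H_{00}(0,1)=O(n^{-1/2}).
\end{align*}
Put $\zeta=y_1+m=\eta\gamma^{-\xi}(u_k^{-1}+\gamma/(1-\xi))$. As $\bu$ is independent of $\gamma$ and $\E[X_1^2]<\infty$, also $\E[u_k^{-2}]<\infty$. Since $1-4\xi>-k$, for any fixed $d$,
\begin{equation}\label{zeta}
\E[(1+\gamma)^d\zeta]\leq C\eta,\qquad\E[\gamma^{1-j\xi}(1+\gamma)^d\zeta^i]\leq C\eta^i\quad\text{for }i\leq2,\ i+j\leq4 .
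\end{equation}
In particular, the term in $mZ$ contributes $O(\eta^3)$ to $I_2$, uniformly in $\varphi$.

(a) The laws of $Z$ and $Z-m$ given $\by$ differ by at most $m$ in total variation. So (\ref{regular}) gives $\E[\varphi(\by,Z-m)\,|\,\by]=a(\bu)+O(\zeta)$. By independence $\E[a(\bu)g(\gamma)]=0$, and (\ref{zeta}) yields $I_2=O(\eta^3)$.

(b) Given $\by$, we have $\PP(Z\leq t+m)=\Phi(t)+m\phi(t)+O(m^2)$ and $\E[Z\one[Z\leq t+m]]=-\phi(t)+O(m)$. Therefore
\[
I_2=-\frac{\eta^3\phi(t)\,\E[\gamma^{2-3\xi}(\gamma-k-2+2\xi)]}{2\xi(1-2\xi)(1-\xi)}+O(\eta^4)=\frac{\eta^3\phi(t)\,\E[\gamma^{2-3\xi}]}{2(1-\xi)(1-2\xi)}+O(\eta^4).
\]
Furthermore $H_{31}(s,q)=\eta^3\E[\gamma^{1-3\xi}\Phi(t\sqrt q-s+m)]$, so that
\[
D_3H_{31}(0,1)=\eta^3\E[\gamma^{1-3\xi}]\,\phi(t)(2t^2+1)/6+O(\eta^4).
\]
The remaining terms are $o(\eta^3)$.

(c) For $y_1\leq1/L$, the test rejects when $|Z+\sum_iy_i-m|>b(\by)$, and $|\sum_iy_i-m|\leq k\zeta$. By the symmetry of $Z$,
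\[
\E[\varphi(\by,Z-m)\,|\,\by]=2\Phi(-b_0)+O(\zeta^2),\qquad\E[\varphi(\by,Z-m)Z^i\,|\,\by]=O(\zeta)\quad\text{for odd }i.
\]
Both relations hold trivially for $y_1>1/L$. With $\E[g(\gamma)]=0$ and (\ref{zeta}), they give $I_2=O(\eta^4)$.

Next, $D_3\Pi_{s,q}(y_k^j\gamma^lf^*)$ at $(s,q)=(0,1)$ equals $y_k^j\gamma^lf^*P(\gamma,m,z)$ for a polynomial $P$. With $\mu=s=0$ and up to multiples of $m$, the first operation in (\ref{generators}) reverses parity in $z$, and the second preserves it. As $D_3$ is odd in $\partial_s$, $P(\gamma,0,z)$ is odd in $z$. Hence $\E[\varphi(\by,Z-m)P(\gamma,m,Z)\,|\,\by]=O((1+\gamma)^d\zeta)$ for some $d$. By (\ref{zeta}), $I_3=O(\eta^4)$ and $I_\kappa=O(n^{-1/2}\eta)=O(\eta^4)$.

(d) Uniformly in $\varphi$,
\[
e_n(\varphi)=-\frac{\eta^2\,\E[\varphi(\by,Z-m)g(\gamma)]}{2\xi(1-2\xi)}+O(\eta^3+n^{-\delta}).
\]
Since $g(\gamma)$ has mean zero, the supremum of $|\E[\varphi g(\gamma)]|$ over all tests is $\E[|g(\gamma)|]/2$, attained at $\varphi=\one[g(\gamma)>0]$.\ \rule{0.5em}{0.5em}

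\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bally, V., L. Caramellino, and G. Poly (2018): ``Convergence in Distribution Norms in the CLT for Non Identical Distributed Random Variables,'' \emph{Electronic Journal of Probability}, 23. arXiv:1606.01629.
\item Bally, V., L. Caramellino, and G. Poly (2020): ``Regularization Lemmas and Convergence in Total Variation,'' \emph{Electronic Journal of Probability}, 25. arXiv:1907.12328.
\item Beckedorf, P., and A. Rohde (2022): ``Non-Uniform Bounds and Edgeworth Expansions in Self-Normalized Limit Theorems,'' arXiv:2207.14402.
\item Bentkus, V., and F. G\"otze (1996): ``The Berry-Esseen Bound for Student's Statistic,'' \emph{Annals of Probability}, 24, 491--503.
\item Elliott, G., U. K. M\"uller, and M. W. Watson (2015): ``Nearly Optimal Tests When a Nuisance Parameter Is Present Under the Null Hypothesis,'' \emph{Econometrica}, 83, 771--811.
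\item Falk, M., J. H\"usler, and R.-D. Reiss (2004): \emph{Laws of Small Numbers: Extremes and Rare Events}. Birkh\"auser, Basel.
\item Gribkova, N. V., and R. Helmers (2011): ``Second Order Approximations for Slightly Trimmed Sums,'' arXiv:1104.3347.
\item Hall, P. (1984): ``On the Influence of Extremes on the Rate of Convergence in the Central Limit Theorem,'' \emph{Annals of Probability}, 12, 154--172.
\item Hall, P. (1987): ``Edgeworth Expansion for Student's t Statistic under Minimal Moment Conditions,'' \emph{Annals of Probability}, 15, 920--931.
\item Hall, P., and Q. Wang (2004): ``Exact Convergence Rate and Leading Term in Central Limit Theorem for Student's t Statistic,'' \emph{Annals of Probability}, 32, 1419--1437.
\item Lam, H., J. Blanchet, D. Burch, and M. Z. Bazant (2011): ``Corrections to the Central Limit Theorem for Heavy-Tailed Probability Densities,'' arXiv:1103.4306.
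\item M\"uller, U. K. (2019): ``Refining the Central Limit Theorem Approximation via Extreme Value Theory,'' \emph{Statistics and Probability Letters}, 155. arXiv:1802.00762.
\item M\"uller, U. K. (2020): ``A More Robust t-Test,'' arXiv:2007.07065.
\item Nourdin, I., and G. Poly (2015): ``An Invariance Principle under the Total Variation Distance,'' \emph{Stochastic Processes and their Applications}, 125. arXiv:1310.4266.
\item Reiss, R.-D. (1989): \emph{Approximate Distributions of Order Statistics}. Springer, New York.
\item Trotter, H. F. (1959): ``An Elementary Proof of the Central Limit Theorem,'' \emph{Archiv der Mathematik}, 10, 226--234.
\end{list}
\end{small}

\end{document}
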